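# How Bystander Alternatives Can Reverse the Evaluative Advantage of Novelty: A Sharp Bound

Claude

*Autonomous unpublished manuscript*

Running Head: Bystanders and Novelty

## ABSTRACT

Adaptive sampling is thought to make a new alternative look better than an identical old one. We ask how much of this advantage is guaranteed when nothing is known about the other alternatives on the menu. For delta-rule learners who choose by a random utility rule, and continuous payoffs with a finite mean, we find the exact worst-case probability that the new alternative is rated higher on arrival. If $b$ is the weight of the latest payoff, this probability is $b/2$ for uniform payoffs. For normal payoffs it is zero whenever $b<1$. Three suitably chosen bystander alternatives suffice to approach the worst case. For small $b$, two bystanders can produce a reversal under the ordinary probit rule. We also show that the theorem of Le Mens, Kareev and Avrahami, which concerns $b=1$, needs an additional substitution assumption. The assumption holds for random utility rules. Without it, the old alternative can be rated higher with probability arbitrarily close to one.

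Keywords: Learning, Novelty, Information Sampling, Hot Stove Effect, Random Utility.

## INTRODUCTION

When someone compares a new restaurant with an equally good old one, does it matter what other restaurants are in town? Research on information sampling suggests that these *bystanders* affect only the size of the bias. Favorable impressions invite further visits and get corrected, whereas unfavorable ones persist (Denrell & March, 2001; Denrell, 2005). Le Mens, Kareev and Avrahami (2016) inferred that the newcomer, which has not yet been through this process, should tend to be rated higher. Their theorem takes the estimate to be the last payoff. It allows any number of bystanders and any rule under which a higher estimate makes an alternative more likely to be selected. They examined weighted averages by simulation.

Two lines of formal work bear on our question. The first establishes underestimation in particular settings, such as long-run learning with logistic choice (Denrell, 2005, 2007) and two-stage sampling of one alternative (Denrell, 2024). The second concerns sample means in bandit problems. Nie, Tian, Taylor and Zou (2018) obtained a nonpositive bias under a condition that makes the choice among the remaining alternatives independent of the focal one. Shin, Ramdas and Rinaldo (2019) gave monotonicity conditions for the sign of the bias, and showed that adaptive stopping can make it positive. Neither line determines how far bystanders can push an estimate upward at a fixed date.

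We show that they can push it very far. The estimate of an old alternative affects which bystanders are sampled, so their estimates come to carry information about it. They then influence when it is next revised. This account draws on two earlier ideas: adaptive sampling can make estimates of independent quantities dependent (Denrell & Le Mens, 2011), and stopping at a favorable moment inflates an estimate (Shin et al., 2019). In our constructions the entry date is fixed, and a bystander does the stopping by absorbing the learner's choices.

We begin with the sharp bound. We then turn to last-payoff updating, and finally to probit choice.

## THE BYSTANDER MODEL – FORMAL ANALYSIS

### Model [METHODS]

*Payoff Distributions.* There are $K$ old alternatives, and all payoff draws are independent. Alt. 1 has payoff distribution $f$. We write $X$ for a draw from $f$ and $\bar x\le\infty$ for the top of its support. Alts. $2,\dots,K$ are the bystanders. A new alternative, Alt. $N$, also has distribution $f$ and enters at the start of period $\tau$.

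*Initial Quality Estimates.* Each alternative starts with one draw from its own distribution.

*Estimate Updating.* Let $0<b\le1$ and $a=1-b$. A selected alternative with estimate $q$ and payoff $x$ receives the estimate $aq+bx$. The other estimates stay the same.

*Sampling Rule.* Alt. $k$ is selected with probability $p_k(q_1,\dots,q_K)$. The rule is *adaptive* if each $p_k$ is nondecreasing in $q_k$. We also consider a substitution condition:

> **(S)** For every $j\ne1$, $p_j$ is nonincreasing in $q_1$.

A *random utility rule* selects the alternative with the largest $q_k+\varepsilon_k$, with ties going to the lowest index. The vector of shocks is drawn afresh each period from a fixed distribution, and its components may be dependent. Such rules are adaptive and satisfy (S). The logistic rule is an example.

*Evaluative Advantage.* Let $Q_{1,\tau}$ and $Q_N$ be the two estimates at entry, and put $\psi(q)=P[X>q]+\frac12P[X=q]$. The probability that the newcomer is rated higher, with ties split equally, is

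$$A_\tau=E[\psi(Q_{1,\tau})].$$

Novelty has an advantage when $A_\tau\ge1/2$.

### Main Formal Result [RESULTS]

Define

$$A_*=E[\psi(a\bar x+bX)],$$

where $\psi(\infty)=0$, and $a\bar x=0$ if $b=1$.

**Theorem 1:**

*(a) Under (S), $A_\tau\ge A_*$ for all bystanders and all $\tau$.*

*(b) Let $b<1$, and let $f$ be continuous with a finite mean. For every $\epsilon>0$, there are three bystanders with two-point payoff distributions, a random utility rule and an entry time $\tau$ such that $A_\tau<A_*+\epsilon$.*

**Proof:** See the Supplemental Material.

The bound takes the following values.

| Setting | $A_*$ |
|---|---|
| $b=1$, any payoffs | $1/2$ |
| Uniform payoffs | $b/2$ |
| $b<1$, payoffs unbounded above (e.g., normal) | $0$ |

### Discussion

The bound says that only the last observation is protected from upward selection. The rest of the learner's memory can be made as favorable as the payoffs permit. With uniform payoffs and the weight $b=.74$ estimated by Le Mens et al., the guaranteed probability is $.37$.

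The construction works as follows. Alt. 2 has just disappointed, and it gets a second chance only on occasions when Alt. 1 looks poor. A long stretch without a second chance is therefore evidence that Alt. 1 looked good whenever it was called upon. Alt. 3 measures the length of the stretch. After a long one, Alt. 4 takes over the learner's choices, and the estimate of Alt. 1 is frozen. The last payoff of Alt. 1 escapes this selection because it is never put to a test.

## THE BYSTANDER MODEL – LAST-PAYOFF UPDATING

For $b=1$, Theorem 1(a) gives the conclusion of Le Mens et al., but under (S). They assume only an adaptive rule. When $K=2$, an adaptive rule automatically satisfies (S). When $K=3$, the difference matters.

### Model [METHODS]

Consider a learner who scores each alternative by summing pairwise comparisons, in the spirit of Tversky and Simonson (1993), and whose sensitivity to differences is limited:

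$$p_k\propto\exp\Big(s\sum_{j=1}^3\phi(q_k-q_j)\Big),\qquad \phi(d)=\max\{-1,\min\{d,1\}\}.\tag{1}$$

This rule is adaptive, treats the alternatives symmetrically, and never favors a lower estimate over a higher one. It coincides with the logistic rule of sensitivity $3s$ when the estimates are within one unit of each other.

### Formal Results [RESULTS]

**Theorem 2:** *Let $b=1$, and let $f$ be any continuous distribution on $[-1,-\frac12]$. Let Alt. 3 always pay $3$. Let Alt. 2 pay $0$ with probability $e^{-2s}$ and $3$ otherwise. Under rule (1),*

$$\lim_{s\to\infty}\lim_{\tau\to\infty}A_\tau=0.$$

Condition (S) is also necessary, in the following sense.

**Theorem 3:** *Let $b=1$. A sampling rule $p$ satisfies (S) if and only if every mixture of $p$ with a random utility rule gives $A_\tau\ge1/2$ for all $\tau$ and all payoff distributions, including discrete ones.*

**Proofs:** See the Supplemental Material.

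### Discussion

In Theorem 2, Alt. 1 is selected least often while Alt. 2 is in a bad spell, because Alt. 3 then stands alone at the top. A higher estimate of Alt. 1 lowers the score of Alt. 2 and prolongs the spell. Favorable impressions of Alt. 1 thus become the persistent ones.

This contradicts Theorem 1 of Le Mens et al. as stated in their manuscript of March 11, 2015. At a fixed $\tau$, the reversal survives adding a small positive linear term to $\phi$ and small continuous noise to the bystanders' payoffs. Strict monotonicity and continuous payoffs therefore do not rescue the statement.

Their proof takes the marginal sampling probability $E[p_1\mid Q_1=q]$ to be nondecreasing in $q$. That step is valid when the other estimates are independent of $Q_1$, but it can fail otherwise. Their simulations use the logistic rule and are not contradicted.

The failure can be checked by hand after two choices. Let Alts. 1 and 2 pay $0$ or $1$ with equal probability, and let Alt. 3 be safe. Take $p_1=(1-q_2)/2$ and $p_2=q_2(1-q_1)/2$, with the remaining probability on Alt. 3. After one choice, the states $(q_1,q_2)=(0,0)$ and $(1,0)$ have probabilities $5/16$ and $4/16$. After two, $P[Q_{1,3}=1]=33/64$, so $A_3<1/2$.

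## THE BYSTANDER MODEL – PROBIT CHOICE

The shocks in Theorem 1(b) are correlated and tailored to the alternatives. A reversal does not require this.

### Model [METHODS]

The probit rule is the random utility rule with independent standard normal shocks (Thurstone, 1927).

### Formal Result [RESULTS]

**Theorem 4:** *There is $b_0>0$ such that, for every $0<b<b_0$, there are a uniform distribution $f$, two bystanders and an entry time $\tau$ for which the probit rule gives $E[Q_{1,\tau}]>E[X]$ and $A_\tau<1/2$.*

**Proof:** See the Supplemental Material.

### Discussion

Probit and logistic choice are often treated as interchangeable. The proof uses a property that separates them: under probit, the odds between Alts. 1 and 3 depend on the estimate of Alt. 2. The theorem establishes the sign of the effect only. We give no value for $b_0$ and do not claim that this reversal is large.

## GENERAL DISCUSSION AND CONCLUSION

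Seeking positive experiences does not by itself imply an advantage for novelty. With last-payoff updating, substitution guarantees the advantage. Once estimates average over the past, substitution guarantees only $A_*$, and no larger bound holds for continuous payoffs with a finite mean.

These are worst-case results. The large reversals rely on bystanders with rare extreme payoffs and on late entry, so they do not describe typical menus. We also do not know whether two bystanders suffice to approach $A_*$.

The results do identify a variable that experiments could manipulate. In the design of Le Mens et al., the only bystander was nearly safe, so its estimate could record almost nothing about the old alternative. The mechanism studied here requires bystanders whose estimates change.

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 1

### Part (a)

Let $X^*$ be the last draw of Alt. 1 before period $\tau$. It is the initial draw if Alt. 1 was never selected. Condition on the sequence of choices and on all other observed draws.

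The conditional law of $X^*$ is $f$ reweighted by the product of the probabilities of the choices made after $X^*$ was drawn. None of these choices is Alt. 1, so by (S) each factor is nonincreasing in $X^*$. Hence $X^*$ is stochastically no larger than $X$. Since $Q_{1,\tau}\le a\bar x+bX^*$ and $\psi$ is nonincreasing, $A_\tau\ge A_*$. *QED.*

### Part (b)

Fix $c<c'<\bar x$ and a positive integer $M$. Let $h$ be the reciprocal of a large integer, and put $\Lambda=h^{-6}$. Constants in $O(\cdot)$ may depend on $f,b,c,c',M$, but not on $h$.

*The environment.* The bystanders pay zero, with these exceptions:

- Alt. 2 pays $-\Lambda$ with probability $h^3$.
- Alt. 3 pays $-\Lambda^2$ with probability $h^2$.
- Alt. 4 pays a *jackpot* $J>0$, chosen later, with probability $h$.

We call the negative payoffs *losses*. There are four equally likely shock vectors, called *moods*. A dash stands for $-\Lambda^3$.

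| Mood | $\varepsilon_1$ | $\varepsilon_2$ | $\varepsilon_3$ | $\varepsilon_4$ |
|---|---|---|---|---|
| I | $0$ | – | $\Lambda^2ba^{1/2}$ | – |
| II | $0$ | $\Lambda b+c'$ | $\Lambda^2ba^{M+1/2}$ | – |
| III | – | $\Lambda ba^{1/2}$ | $\Lambda^2b$ | – |
| IV | – | $\Lambda ba^{1/2}$ | – | $0$ |

The *age* of Alt. 2 or 3 is the number of zero payoffs since its last loss, and is infinite before the first loss. Alt. 2 is *down* at age zero and *up* otherwise.

Suppose that successive losses of each alternative are separated by at least $1/h$ zero payoffs. The estimates of Alts. 2 and 3 at age $j$ are then $-\Lambda a^j(b+e_2)$ and $-\Lambda^2a^j(b+e_3)$, respectively, with $0\le e_2,e_3\le a^{1/h}$. Note that $\Lambda^2a^{1/h}\to0$. If also $|q_1|\le h^{-5}$ and $q_4=0$, comparing utilities gives the following choices for small $h$.

| Phase (age of Alt. 3) | Mood I | Mood II | Mood III | Mood IV |
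|---|---|---|---|---|
| Waiting ($0$) | 1 | ★ | 2 if up, 3 if down | 2 if up, 4 if down |
| Test ($1,\dots,M$) | 3 | ★ | 3 | 2 if up, 4 if down |
| Rest ($>M$) | 3 | 3 | 3 | 2 if up, 4 if down |

Here ★ selects Alt. 1 if Alt. 2 is down and $q_1\ge c'-\Lambda e_2$, and selects Alt. 2 otherwise. For small $h$, this threshold lies in $(c,c']$.

A *round* begins with a loss of Alt. 3 and runs through the three phases. Each test begins with Alt. 2 down. The test is *passed* if Alt. 2 is still down when it ends.

*The tame process.* Start the bystanders' estimates at zero, follow the choice table, and stop at the first jackpot. Replace the following draws by zero:

1. a loss that comes before $1/h$ zero payoffs have followed that alternative's previous loss;
2. a loss of Alt. 2 outside a waiting phase;
3. a jackpot before the first passed test, or a loss of Alt. 3 after it.

We call this the tame process. In it, the estimate of Alt. 1 does not change after the first passed test.

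**Lemma 5:** *With probability $1-O(h)$, the actual process agrees with the tame process up to a jackpot that occurs within $h^{-4}$ periods, and all draws of Alt. 1 up to then have absolute value at most $h^{-5}$.*

**Proof:** Consider the tame process. A test is passed if $M$ moods of type I or III arrive before any mood II. This has probability $(2/3)^M$, whatever the past. The expected number of rounds is therefore $O(1)$.

While Alt. 2 is down in a waiting phase, each period ends the phase with probability $1/4$. A waiting phase thus contains, in expectation, $O(1)$ losses of Alt. 2 and $O(1)$ periods with Alt. 2 down. Its expected length is $O(h^{-3})$. The expected lengths of a test, an ordinary rest and the final rest are $O(1)$, $O(h^{-2})$ and $O(h^{-1})$. Before the first pass, Alt. 4 is selected $O(1)$ times in expectation.

The expected numbers of replaced draws of the three kinds are consequently

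$$O(h^{-1})h^2,\qquad O(h^{-2})h^3,\qquad O(1)h+O(h^{-1})h^2,$$

and each is $O(h)$. A nonzero initial bystander estimate also has probability $O(h)$.

The expected total duration is $O(h^{-3})$, so the duration exceeds $h^{-4}$ with probability $O(h)$. The expected number of draws of Alt. 1 exceeding $h^{-5}$ in absolute value is at most $O(h^{-3})h^5E|X|=O(h^2)$. Outside these events, the two processes agree when driven by the same moods and draws. *QED.*

**Lemma 6:** *There is $\rho>0$, independent of $M$, with the following property for small $h$. In the tame process, given any past in which a round begins with $|Q_1|\le h^{-5}$, its test begins with $Q_1>c'$ with probability at least $\rho$.*

**Proof:** Until the round's first loss of Alt. 2, Alt. 1 is selected exactly in mood I. The number $n$ of these selections is independent of its payoffs, and $P[n<1/h]=O(h^2)$.

At that loss, $Q_1=a^ny+Z$, where $|y|\le h^{-5}$ and $E[\,|Z|\mid n]\le E|X|$. By Markov's inequality, $Q_1\ge-1-4E|X|$ with probability at least $1/2$ for small $h$.

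Choose $c''\in(c',\bar x)$ and $m$ such that $a^m(-1-4E|X|)+(1-a^m)c''>c'$. It now suffices that the next $m$ moods are I, with payoffs above $c''$, and that mood III follows. We may take $\rho=\frac12\,4^{-m-1}P[X>c'']^m$. *QED.*

We now find the final estimate in the tame process. For each test, let $\ell$ count the moods of type II before the $M$th mood of type I or III. The test is passed exactly when all $\ell$ of them select Alt. 1. Independently of the past,

$$P[\ell=0]=(2/3)^M,\qquad P[\ell=1]=\frac M3(2/3)^M.$$

A test with $\ell=1$ is passed if it begins with $Q_1>c'$. By Lemma 6, a round that begins with $|Q_1|\le h^{-5}$ is at least $\rho M/3$ times as likely to pass with $\ell=1$ as with $\ell=0$. Summing over rounds, and using Lemma 5 for larger values of $|Q_1|$, gives

$$P[\text{the first passed test has }\ell=0]\le\frac3{\rho M}+O(h).$$

If the first passed test has $\ell\ge1$, the final estimate is $aY+bX^*$. Here $Y>c$ is the estimate just before the last selection of Alt. 1. Passing depends only on the moods and on the estimates *before* the $\ell$ selections. So, conditional on the round, on $\ell$ and on passing, $X^*$ still has law $f$.

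Take $\tau=h^{-4}+1$, and choose $J$ with $ba^\tau J>3\Lambda^3$. After a jackpot, Alt. 4 wins in every mood until period $\tau$. Lemma 5 then gives

$$A_\tau\le E[\psi(ac+bX)]+\frac3{\rho M}+O(h).$$

Since $\psi$ is continuous, the first term tends to $A_*$ as $c\uparrow\bar x$. Choosing first $c$ and $c'$, then $M$, and then $h$ completes the proof. *QED.*

## SUPPLEMENTAL MATERIAL: PROOFS OF THEOREMS 2 AND 3

Both proofs use a formula for the stationary law when $b=1$. Suppose the bystanders have finitely many joint states $i$, and Alt. 1 is selected infinitely often almost surely. Let $j_i$ be the stationary probability that the state is $i$ and Alt. 1 is selected. Let $T_i(x)$ be the expected number of periods up to and including the next selection of Alt. 1, starting from $(x,i)$. Splitting according to the date of its most recent selection shows that

$$P[Q_1\in dx]=f(dx)\sum_i j_iT_i(x).\tag{2}$$

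### Proof of Theorem 2

Let $H$ and $L$ denote $q_2=3$ and $q_2=0$, and let $x=q_1$. The sums in (1) are $(-2,1,1)$ in state $H$ and $(x-1,-x-1,2)$ in state $L$.

Write $\asymp$ for equality up to factors bounded above and below, uniformly in $s\ge1$ and $x\in[-1,-\frac12]$. The relevant one-period probabilities are:

| Event | From $H$ | From $L$ |
|---|---|---|
| Alt. 1 is selected | $\alpha\asymp e^{-3s}$ | $\gamma\asymp e^{s(x-3)}$ |
| Alt. 2 changes state | $\beta\asymp e^{-2s}$ | $\lambda\asymp e^{-s(x+3)}$ |

First-step analysis gives $(\alpha+\beta)T_H-\beta T_L=1$ and $(\gamma+\lambda)T_L-\lambda T_H=1$. Thus

$$T_H=\frac{\beta+\gamma+\lambda}{\alpha\gamma+\alpha\lambda+\beta\gamma},\qquad T_L=\frac{\alpha+\beta+\lambda}{\alpha\gamma+\alpha\lambda+\beta\gamma}.$$

Because $x\ge-1$, both numerators are $\asymp e^{-2s}$. Because $x\le-\frac12$, the denominator is $\asymp e^{-s(x+6)}$. Hence $T_H(x)\asymp T_L(x)\asymp e^{s(x+4)}$.

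For fixed $s$, all selection probabilities are bounded away from zero. Selecting Alts. 1 and 2 in succession renews both estimates, so the chain satisfies Doeblin's condition and converges to its stationary law. By (2),

$$\lim_{\tau\to\infty}A_\tau\le C\,\frac{E[\psi(X)e^{sX}]}{E[e^{sX}]},$$

with $C$ independent of $s$. As $s\to\infty$, the exponentially tilted law concentrates at $\bar x$, where the continuous function $\psi$ vanishes. *QED.*

### Proof of Theorem 3

Mixtures preserve (S), so one direction follows from Theorem 1(a).

Conversely, suppose (S) fails. After relabeling the bystanders, there are $x<x'$ and $y=(y_2,\dots,y_K)$ with

$$d=p_2(x',y)-p_2(x,y)>0.$$

Fix $0<\theta<d$. Let Alt. 1 pay $x$ or $x'$ with equal probability, and let Alt. $k\ge3$ always pay $y_k$. Let Alt. 2 pay $y_2$ (state $L$) with probability $\theta$, and $y_2+x'-x+2$ (state $H$) otherwise.

Let $r$ be the random utility rule with constant shocks $\varepsilon_1=y_2+1-x$ and $\varepsilon_2=0$, and very negative shocks for the other alternatives. It selects Alt. 1 in $L$ and Alt. 2 in $H$. Consider the mixture $(1-\omega)r+\omega p$ for small $\omega>0$. Every state leads to $(x,L)$, which can repeat, so the chain converges.

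State $H$ has stationary probability $O(\omega)$. Therefore $j_H=O(\omega^2)$ and $j_L=1-O(\omega)$. For $u\in\{x,x'\}$, first-step analysis gives $T_H(u)=1+1/\theta+O(\omega)$ and

$$T_L(u)=1+\omega\Big(\frac{p_2(u,y)}\theta+\sum_{k\ge3}p_k(u,y)\Big)+O(\omega^2).$$

It follows that $T_L(x')-T_L(x)\ge\omega(d/\theta-1)-O(\omega^2)$. By (2), the stationary probability of $x'$ exceeds $1/2$ for small $\omega$. Then $A_\tau<1/2$ for all large $\tau$. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 4

Let $f$ be uniform on $[-\delta,\delta]$. Then $A_\tau=\frac12-E[Q_{1,\tau}]/(2\delta)$, so it suffices to make the mean estimate positive.

Write $P_k(x,y)=p_k(x,y,-1)$ for the probit probabilities. The shorter notations $P_k(y)$ and $P_k'(y)$ denote the value and the $x$-derivative at $x=0$. Let $\Phi$ be the standard normal distribution function, and put $G(y)=-P_2'(y)/P_2(y)$.

**Lemma 7:** *There are $y_1\ne y_2$ such that, with $R=\sum_iP_3(y_i)/\sum_iP_1(y_i)$,*

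$$\kappa=\sum_{i=1}^2\big[P_3'-RP_1'+G\,(P_3-RP_1)\big](y_i)>0.$$

**Proof:** We have $P_3(y)\le\Phi(-(y+1)/\sqrt2)$ and $P_1(y)+P_3(y)\ge\Phi(-y/\sqrt2)$. Hence $P_3/P_1\to0$ as $y\to+\infty$. As $y\to-\infty$, both $P_1$ and $P_3$ have positive limits. Fix $y_1$ at which $P_3/P_1$ is below its limit at $-\infty$. Then $(P_3-RP_1)(y_2)$ has a positive limit as $y_2\to-\infty$.

The definition of $R$ gives

$$\kappa=\sum_i(P_3'-RP_1')(y_i)+\big(G(y_2)-G(y_1)\big)(P_3-RP_1)(y_2).$$

The first sum is bounded. It remains to show that $G(y)$ is unbounded above as $y\to-\infty$. Write

$$p_2(x,y,z)=\int\Phi'(u-y)\Phi(u-x)\Phi(u-z)\,du.$$

Since $\Phi'/\Phi$ is decreasing, $-\partial_xp_2\ge-\partial_zp_2$ at $x=0$, $z=-1$. Translation invariance gives $\partial_yp_2=-\partial_xp_2-\partial_zp_2$. Thus $G(y)\ge\frac12\partial_y\log P_2(y)$. This derivative is unbounded above as $y\to-\infty$, because $P_2(y)\le e^{-y^2/4}$ for $y<0$. *QED.*

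*A reduced model.* Fix these $y_1,y_2$, and let $\nu$ be the law on them with $\nu(y)\propto P_2(y)$. The state is $(x,y)$, initially distributed as $f\otimes\nu$. Choices have probabilities $P_k(x,y)$.

- Selecting Alt. 1 updates $x$ by the delta rule.
- Selecting Alt. 2 redraws $y$ from $\nu$.
- Selecting Alt. 3 leaves the state unchanged and stops the process with probability $\xi=\delta^3$.

**Lemma 8:** *For every sufficiently small $b$, and then sufficiently small $\delta$, the value $x_T$ at the stopping period $T$ has positive mean.*

**Proof:** Define $\langle g\rangle=\xi E\sum_{t\le T}g(x_t,y_t)$. Then $E[x_T]=\langle xP_3\rangle$ and $\langle P_3\rangle=1$. In particular, $\langle1\rangle$ is at least one and stays bounded as $\delta\to0$.

Let $\mathcal LV$ be the expected one-period change in a function $V$ of the state. For $V$ bounded uniformly in $\delta$, telescoping gives

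$$\langle\mathcal LV\rangle=O(\delta^3).\tag{3}$$

Here and below, constants may depend on $b,y_1,y_2$.

Apply (3) first to $V=\mathbf 1_i$, the indicator of $y=y_i$. Writing $w_i=\langle\mathbf 1_i\rangle$, we get

$$P_2(y_i)w_i=\nu(y_i)\sum_jP_2(y_j)w_j+O(\delta).$$

By the choice of $\nu$, $w_i=\langle1\rangle/2+O(\delta)$.

Next put $v=b\delta^2/(3(2-b))$ and $e_i=\langle(x^2-v)\mathbf 1_i\rangle$. Applying (3) to $V=(x^2-v)\mathbf 1_i$ gives

$$\big[(1-a^2)P_1(y_i)+P_2(y_i)\big]e_i=\nu(y_i)\sum_jP_2(y_j)e_j+O(\delta^3).$$

Taking absolute values and summing over $i$ shows that $e_i=O(\delta^3)$. Therefore

$$\langle x^2\mathbf 1_i\rangle=v\langle1\rangle/2+O(\delta^3).\tag{4}$$

Finally, let $D$ solve the two linear equations

$$\big(bP_1(y)+P_2(y)\big)D(y)=P_3(y)+P_2(y)\bar D,\qquad \bar D=\sum_y\nu(y)D(y).$$

The solution is given by

$$b\bar D=\frac{\sum_y\nu P_3/(bP_1+P_2)}{\sum_y\nu P_1/(bP_1+P_2)},\qquad D-\bar D=\frac{P_3-b\bar DP_1}{bP_1+P_2}.$$

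For $V=xD(y)$, we have $xP_3(x,y)+\mathcal LV=x\Psi(x,y)$, where

$$\Psi(x,y)=P_3(x,y)-bD(y)P_1(x,y)+\big(\bar D-D(y)\big)P_2(x,y).$$

By construction $\Psi(0,y)=0$. Taylor expansion, together with (3) and (4), yields

$$E[x_T]=\frac{v\langle1\rangle}2\sum_i\partial_x\Psi(0,y_i)+O(\delta^3).$$

As $b\to0$, we have $bD\to R$ and $D-\bar D\to(P_3-RP_1)/P_2$. The sum therefore tends to $\kappa>0$. Fix any $b$ small enough that the sum is positive. The leading term is then of order $\delta^2$, and it dominates for small $\delta$. *QED.*

*Realizing the reduced model.* Fix $b$ and $\delta$ as in Lemma 8, and let $\Lambda$ be large. Alt. 3 pays a jackpot $J$ with probability $\xi$, and $-1$ otherwise. Alt. 2 pays the loss $(y_i-a\Lambda)/b$ with probability $\nu(y_i)/\Lambda$, and $\Lambda$ otherwise.

As $\Lambda\to\infty$, each of the following holds with probability tending to one.

- Alt. 2 starts at $\Lambda$.
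- A loss incurred from an estimate $\Lambda-o(1)$ leaves the estimate at $y_i-o(1)$, with $y_i$ drawn from $\nu$. The next payoff of Alt. 2 lifts it to $b\Lambda-O(1)$.
- From such a high estimate, Alt. 2 is selected in every period until its next loss. The wait has mean $\Lambda$, while the chance of another choice is at most $e^{-c\Lambda^2}$ per period, for some $c>0$.
- This wait exceeds $\sqrt\Lambda$, so the estimate has returned to $\Lambda-o(1)$ when the loss arrives.

Suppose Alt. 3 starts at $-1$, and delete the periods in which the latest payoff of Alt. 2 is $\Lambda$. The choice probabilities are continuous, and $T$ is finite almost surely. The remaining process can therefore be coupled with the reduced model so that, with probability tending to one, the estimate of Alt. 1 at the first jackpot equals $x_T$. If instead Alt. 3 starts at $J$, we count this as a jackpot at time zero, when the estimate of Alt. 1 has mean zero.

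The law of the process before the first jackpot does not depend on $J$. Choose $\Lambda$ large, and then $\tau$ so large that the jackpot is very likely to precede it. Then choose $J$ so large that Alt. 1 is very unlikely to be selected between the jackpot and $\tau$. Since $|Q_{1,\tau}|\le\delta$, these choices bring $E[Q_{1,\tau}]$ arbitrarily close to $(1-\xi)E[x_T]>0$. *QED.*
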